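# On the Kinks of Value Functions with One Noiseless State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted control problems with $d\ge1$ noisy states and one noiseless state, such as a capital stock. No concavity is assumed. The coefficients have bounded first and second derivatives, the discount rate exceeds an explicit bound, and the control may rescale the volatility. Without noise, the value function can have kinks along entire hypersurfaces, known as Skiba thresholds. We prove that, for almost every flow payoff, it has at most countably many kinks in any region where the Hamiltonian satisfies a nondegeneracy condition, whatever the value of $d$. The super contact condition fails at each of these kinks. The kinks cannot be perturbed away: with bounded coefficients and uniformly nondegenerate shocks, a nondegenerate Skiba threshold leaves at least one kink under every small coupling to the shocks that vanishes at infinity, even when Hörmander's condition holds. In a class of supermodular investment models, by contrast, strict complementarity with a single shock removes all kinks and yields a unique optimal control in the strong sense.

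**Keywords:** Optimal Control, HJB Equation, Degenerate Diffusion, Skiba Point, Super Contact, Generic Regularity, Comparative Statics.

## 1 Introduction

Many dynamic models combine shocks that diffuse, such as productivity or demand, with a stock that moves at a finite and controlled speed. It has been known since Skiba (1978) and Dechert and Nishimura (1983) that, in the absence of shocks, a nonconcave technology can create a threshold from which both growth and decline are optimal. The value function has a kink at such a threshold. With several states, these kinks form curves and hypersurfaces (Haunschmied et al., 2003; Cannarsa and Sinestrari, 2004).

Noise in the stock itself removes the kink. Strulovici and Szydlowski (2012) prove, under Lipschitz and growth conditions, that the value function of a one-dimensional problem with non-vanishing volatility is twice continuously differentiable. They close by asking what happens with more states, and single out models in which just one state is stochastic at a time.

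For such degenerate models, the available results concern the directions in which noise acts. Differentiability in those directions is established by de Feo, Federico and Święch (2023) and by Federico, Ferrari and Rosestolato (2025), and second derivative bounds go back to Krylov (1980). These results leave open whether the marginal value of the stock is well defined. One might expect the Skiba threshold to survive as a surface of kinks, with one kink for each value of the shocks. One might instead expect noise to reach the stock indirectly and smooth everything, as it does for linear hypoelliptic equations. This paper shows that both expectations fail for almost every payoff in an open set of problems.

The first theorem concerns problems with any number of noisy states and one noiseless state. It assumes twice differentiable coefficients, enough discounting, and a volatility that the control can only rescale. For almost every flow payoff, the value function has *at most countably many kinks* in any region where the Hamiltonian satisfies Condition 1 below, which excludes inaction bands and certain ties. A threshold of dimension $d$ thus collapses to a countable set. The diffusion term of the Hamilton–Jacobi–Bellman (HJB) equation is continuous off this set and discontinuous at each of its points.

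The second theorem shows that "countably many" cannot be replaced by "none." Take a nondegenerate deterministic Skiba threshold, in a model with bounded coefficients and uniformly nondegenerate shocks. Couple it to the shocks by any small perturbation of the drift and payoff that vanishes at infinity. Then at least one kink remains. It follows that the smoothness theorem of Strulovici and Szydlowski fails robustly once a noiseless state is added, even if every action generates a hypoelliptic diffusion.

The third theorem gives an economic condition that restores smoothness. Consider a supermodular investment model with exogenous shocks and any number of noiseless stocks. If one shock is a strict complement to every stock, the value function is continuously differentiable, and there is a unique optimal control adapted to the Brownian motion.

The intuition is a comparison of speeds. Over a short time $t$, shocks move by about $\sqrt t$ and the stock by about $t$. Where the threshold has a nonzero slope in the shocks, noise carries the state back and forth across it, and the kink disappears. Where the threshold is flat, the stock can outrun the noise. A threshold that returns to the same level at infinity must be flat somewhere.

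The difficulty in the first theorem is that the value function is not the maximum of two smooth branches, so the usual transversality arguments do not apply. We compare two value functions directly, centering each at one of its kinks. At small scales their difference solves one heat equation above the kink and another below it. We show that the two solutions must share their value and their gradient in the shocks at the kink. This gives $d+1$ restrictions on the $d+1$ coordinates of the kink. The blow-up technique follows Simon (1997). Using differences of solutions to obtain generic regularity is in the spirit of Figalli, Ros-Oton and Serra (2020). The third theorem relies on the lattice argument of Topkis (1978), and echoes the uniqueness result of Frankel and Pauzner (2000) for coordination games with aggregate shocks. We are not aware of earlier results on the generic size or the persistence of kink sets under degenerate noise.

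Section 2 describes the control problem. Sections 3, 4 and 5 contain the three theorems, with examples. Section 6 concludes. Technical proofs are in the Appendix.

## 2 Control Problem

The state $Z=(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\geq 1$, follows
$$dX_t=\mu(Z_t,A_t)\,dt+\sigma(Z_t,A_t)\,dB_t,\qquad dY_t=b(Z_t,A_t)\,dt. \tag{1}$$
Here $B$ is a $d$-dimensional Brownian motion. The control $A$ is progressively measurable for the filtration of $B$ and takes values in a compact metric space $\mathcal K$.

Let $\mathcal H$ be the separable Banach space of $C^2$ functions on $\mathbb R^{d+1}$ that vanish at infinity together with their first two derivatives, equipped with the $C^2$ norm. For $h\in\mathcal H$, the value function at $z=(x,y)$ is
$$v_h(z)=\sup_A E\int_0^\infty e^{-rt}\big(f(Z_t,A_t)+h(Z_t)\big)\,dt. \tag{2}$$
A property holds for *almost every* $h$ if it fails only on a set that is null for every Gaussian measure on $\mathcal H$ with full support. Such a property holds, in particular, on a dense set.

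**ASSUMPTION 1** *The functions $\mu,\sigma,b,f$ and their first two derivatives in $z$ are continuous in $(z,a)$, and these derivatives are bounded. Moreover, $r>\max\{0,2L\}$, where*
$$L=\sup_{z,\,a,\,|\xi|=1}\Big\{\xi\cdot D_z(\mu,b)\,\xi+\tfrac32|D_z\sigma\,\xi|^2\Big\}.$$

**ASSUMPTION 2** *We have $\frac12\sigma\sigma^\top(z,a)=s(z,a)\Sigma(z)$, where $s>0$ is a scalar and $\Sigma$ is positive definite with unit trace.*

When $d=1$, Assumption 2 only says that the volatility does not vanish. Define
$$H(z,e,q,p)=\max_{a\in\mathcal K}\frac{e+f(z,a)+\mu(z,a)\cdot q+b(z,a)p}{s(z,a)}.$$
Dividing by the controlled variance, as Strulovici and Szydlowski do, puts the HJB equation in the form
$$\Sigma(z):D_x^2v+H\big(z,\,h-rv,\,D_xv,\,\partial_yv\big)=0, \tag{3}$$
where $M:N=\operatorname{tr}(MN)$. We call $\Sigma:D_x^2v$ the *diffusion term*. For $d=1$ it equals $v_{xx}$, and its continuity is the super contact condition.

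A state $z$ is *regular* if it satisfies the following condition on the primitives.

**CONDITION 1** *For each $(e,q)$, the convex function $p\mapsto H(z,e,q,p)$ has at most one minimizer. At every $p$ that is not a minimizer, all maximizing actions give the same pair $(s,b)$.*

The first part says that holding the stock fixed is not optimal over a whole interval of marginal values. The second part permits ties at the marginal value where the stock reverses direction, so bang-bang problems are covered.

We use three standard facts (Krylov, 1980; El Karoui, Nguyen and Jeanblanc-Picqué, 1987; Haussmann and Lepeltier, 1990; Fleming and Soner, 2006). A *relaxed control* is an adapted process of probability measures on $\mathcal K$, defined on an arbitrary filtered space. The coefficients $\mu$, $\sigma\sigma^\top$, $b$ and $f$ are averaged against it.

- **(F1)** $v_h$ is a viscosity solution of (3), and allowing relaxed controls does not change $v_h$.
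- **(F2)** An optimal relaxed control exists from every state. We call its state process an *$h$-optimal path*. If $z_n\to z$, any sequence of $h$-optimal paths from $z_n$ has a subsequence converging in law to an $h$-optimal path from $z$.
- **(F3)** The sum of $e^{-rt}v_h(Z_t)$ and the discounted payoff accumulated up to $t$ is a supermartingale under every relaxed control, and a martingale under an optimal one.

The next lemma contains the known type of smoothness in the noisy directions. Appendix A gives a short proof.

**LEMMA 1** *Under Assumptions 1–2, the following hold uniformly for $h$ in bounded subsets of $\mathcal H$.*

*i) $v_h$ is Lipschitz, and $v_h+C|z|^2$ is convex for some $C$.*

*ii) $v_h$ is differentiable in $x$, $D_x^2v_h$ is locally bounded, and (3) holds almost everywhere. The bound on $D_x^2v_h$ is global if $\mu,\sigma,b,f$ are bounded and $\sigma\sigma^\top$ is uniformly positive definite.*

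*The same is true if $Y$ is multidimensional.*

The subdifferential of $v_h$ at $z$ is therefore
$$\{D_xv_h(z)\}\times[\partial_y^-v_h(z),\partial_y^+v_h(z)],$$
where $\partial_y^\pm$ are the one-sided derivatives. Because $|v_h-v_{h'}|\le\|h-h'\|_\infty/r$, the subdifferential has a closed graph in $(h,z)$. We call $z$ a *kink* if $\partial_y^-v_h(z)<\partial_y^+v_h(z)$. Kinks are exactly the points at which $v_h$ is not differentiable.

## 3 Generic Countability of Kinks

**THEOREM 1** *Let Assumptions 1–2 hold, and let $\mathcal O$ be an open set of regular states. For almost every $h$, the set $S$ of kinks of $v_h$ in $\mathcal O$ has the following properties.*

*i) $S$ is at most countable.*

*ii) On $\mathcal O\setminus S$, the gradient of $v_h$ is continuous, and (3) defines a continuous version of the diffusion term. If $d=1$, then $\partial_{xx}v_h$ exists and (3) holds at every point of $\mathcal O\setminus S$.*

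*iii) This version of the diffusion term has no limit at any point of $S$.*

The proof has three steps. We first determine the shape of the value function near a kink. We then show that $d+1$ payoff parameters are pinned down by the location of a kink. Finally, we count kinks with the area formula.

For $\zeta=(x,y)$, write
$$\|\zeta\|=\max\{|x|,|y|^{1/2}\},\qquad R\circ\zeta=(Rx,R^2y),\qquad Q_R=\{\zeta:\|\zeta\|\le R\}.$$
A *kink datum* is a quadruple $k=(h,z,\partial_y^-v_h(z),\partial_y^+v_h(z))$ in which $z$ is a kink of $v_h$. The one-sided derivatives are semicontinuous in $(h,z)$, so the kink data form a Borel subset $\mathcal D$ of $\mathcal H\times\mathbb R^{d+3}$. We give $\mathcal D$ the induced metric.

Fix $k_0=(h_0,z_0,p^-,p^+)\in\mathcal D$ with $z_0$ regular, and put
$$\Sigma_0=\Sigma(z_0),\qquad \bar p=\frac{p^-+p^+}2,\qquad H_0(p)=H\big(z_0,\,h_0(z_0)-rv_{h_0}(z_0),\,D_xv_{h_0}(z_0),\,p\big).$$
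Given data $k_n=(h_n,z_n,p_n^-,p_n^+)\to k_0$ and scales $R_n\to0$, define
$$V_n(x,y)=R_n^{-2}\Big[v_{h_n}\big(z_n+R_n\circ(x,y)\big)-v_{h_n}(z_n)-R_nD_xv_{h_n}(z_n)\cdot x\Big].$$
No relation is imposed between the rates at which $k_n$ and $R_n$ converge.

**PROPOSITION 1** *We have $H_0(p^-)=H_0(p^+)>H_0(\bar p)$. The derivatives $\beta^\pm=H_0'(p^\pm)$ exist and satisfy $\beta^-<0<\beta^+$. Every subsequence of $(V_n)$ has a further subsequence converging locally uniformly to*
$$P(x)+\max\{p^-y,\,p^+y\},$$
*where $P$ is a polynomial of degree at most two with $\Sigma_0:D^2P=-H_0(p^+)$. Moreover, $\partial_yV_n\to p^\pm$ locally uniformly on $\{\pm y>0\}$.*

*Proof.* By Lemma 1, $D_x^2V_n$ and $\partial_yV_n$ are bounded by a fixed constant on each compact set once $n$ is large. Also $V_n(0)=0$ and $D_xV_n(0)=0$. A subsequence therefore converges locally uniformly to a function $V$ with $D_x^2V$ bounded.

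The functions $V_n+C(|x|^2+R_n^2y^2)$ are convex. Hence $V$ is convex in $y$, the gradients converge almost everywhere, and (3) passes to the limit:
$$\Sigma_0:D_x^2V+H_0(\partial_yV)=0. \tag{4}$$
The closed graph property gives $p^-\le\partial_yV\le p^+$. The subgradient inequalities at $z_n$ give $V\ge p^\pm y-C|x|^2$. Together these imply $V(0,y)=\max\{p^-y,p^+y\}$.

The function $V(x,y)-p^+y$ is nonincreasing and convex in $y$, and is at least $-C|x|^2$. As $y\to+\infty$, it thus converges to some $P^+(x)$, while $\partial_yV\to p^+$. Translating (4) in $y$ and taking the limit gives $\Sigma_0:D^2P^+=-H_0(p^+)$. The second derivatives of $P^+$ are bounded and $\Sigma_0$-harmonic, so they are constant by Liouville's theorem.

Let $U=V-p^+y-P^+$. Then $U\ge0$, with $U(0,y)=0$ for $y\ge0$ and $U(0,y)>0$ for $y<0$. If $\beta$ is a subgradient of $H_0$ at $p^+$, convexity gives
$$\Sigma_0:D_x^2U+\beta\,\partial_yU=H_0(p^+)+\beta(\partial_yV-p^+)-H_0(\partial_yV)\le0 .$$
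We apply the strong minimum principle for this constant-coefficient operator.

- If $\beta<0$, each zero $(0,y)$ propagates to all lower levels of $y$. This contradicts $U(0,y)>0$ for $y<0$.
- If $\beta>0$, each zero propagates to all higher levels.
- If $\beta=0$, each zero propagates along its own level.

Thus $U=0$ on $\{y\ge0\}$. Symmetrically, $V=P^-+p^-y$ on $\{y\le0\}$, where $\Sigma_0:D^2P^-=-H_0(p^-)$.

Setting $y=0$ gives $P^+=P^-$, and hence $H_0(p^-)=H_0(p^+)$. If one of $p^\pm$ minimized $H_0$, both would, contrary to Condition 1. So neither does. Condition 1 then makes $H_0$ differentiable at both points, and convexity gives the strict inequalities. The last claim holds because subgradients of convex functions converge locally uniformly wherever the limit is $C^1$. ∎

We next choose the payoff perturbations. Fix a smooth function $\varphi_0\ge0$ that is not identically zero, is even in $x$, and has compact support in the interior of $Q_1\cap\{y>0\}$. Let $\varphi_i=x_i\varphi_0$ for $1\le i\le d$, and let $\varphi=(\varphi_0,\dots,\varphi_d)$. For $\rho>0$, define $\varphi^\rho$ by $\varphi^\rho(z_0+\rho\circ\zeta)=\varphi(\zeta)$. These perturbations are supported just above the kink.

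The following estimate is the main step. It is proved in Appendix B.

**PROPOSITION 2** *There exist $\rho>0$, a constant $C$, and a bounded open neighborhood $\mathcal N$ of $k_0$ in $\mathcal D$ with the following property. For any two data $(h,z,\dots)$ and $(h',z',\dots)$ in $\mathcal N$, and any $\theta\in\mathbb R^{d+1}$,*
$$|\theta|\le C\big(|z-z'|+\|h'-h-\theta\cdot\varphi^\rho\|_\infty\big). \tag{5}$$

*Proof of Theorem 1.* i) Let $\gamma$ be a Gaussian measure on $\mathcal H$ with full support. Its Cameron–Martin space is dense in $\mathcal H$ (Bogachev, 1998, Section 3.6). Given $k_0$ and the objects of Proposition 2, choose linearly independent elements $\psi=(\psi_0,\dots,\psi_d)$ of that space such that
$$\|\theta\cdot(\psi-\varphi^\rho)\|_\infty\le|\theta|/(2C)\quad\text{for all }\theta.$$
Under $\gamma$ we can write $h=h^\perp+\theta\cdot\psi$, where $\theta$ is a nondegenerate Gaussian vector independent of $h^\perp$.

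Fix $h^\perp$, and consider the pairs $(\theta,z)$ such that $z$ is a kink for the payoff $h^\perp+\theta\cdot\psi$ with datum in $\mathcal N$. By (5), any two such pairs satisfy
$$|\theta-\theta'|\le2C|z-z'|.$$
So $\theta=\Lambda(z)$ for a Lipschitz map $\Lambda$ defined on a bounded subset of $\mathbb R^{d+1}$. Extend $\Lambda$ to a Lipschitz map from a ball $\mathcal B$ into $\mathbb R^{d+1}$. The area formula gives
$$\int\#\Lambda^{-1}(\theta)\,d\theta=\int_{\mathcal B}|\det D\Lambda|\,dz<\infty .$$
Hence almost every $\theta$ has finitely many preimages.

The set of $h$ having infinitely many data in $\mathcal N$ is analytic, and thus $\gamma$-measurable. By Fubini's theorem it is $\gamma$-null. Since $\mathcal D$ is a separable metric space, countably many such neighborhoods cover all data with $z\in\mathcal O$. This proves i).

ii) The gradient of a semiconvex function is continuous on the set where it exists. Therefore $-H(z,h-rv_h,D_xv_h,\partial_yv_h)$ is continuous on $\mathcal O\setminus S$, and it equals the diffusion term almost everywhere.

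Let $d=1$ and $z\in\mathcal O\setminus S$. Near $z$, on almost every horizontal line, the difference quotients of $\partial_xv_h$ in $x$ are averages of this function. They are therefore close to its value at $z$. Continuity of $\partial_xv_h$ extends this to every line near $z$, so $\partial_{xx}v_h(z)$ exists and satisfies (3).

iii) Let $z_0\in S$, with one-sided derivatives $p^\pm$. A ball around $z_0$ with the countable set $S$ removed is connected, because $d+1\ge2$. On this set $\partial_yv_h$ is continuous and takes values arbitrarily close to both $p^-$ and $p^+$. It therefore takes the value $\bar p$. As the ball is arbitrary, $-H_0(\bar p)$ and $-H_0(p^+)$ are both limit points of the diffusion term at $z_0$. They differ by Proposition 1. ∎

### 3.1 Example: Investment with Increasing Returns

A firm faces $d$ exogenous shocks with nondegenerate volatility. Its capital follows $dY_t=(A_t-\kappa Y_t)\,dt$, where $A_t\in[0,\bar a]$ and $\kappa>0$. The flow payoff is $\pi(x,y)+h(x,y)-c(a)$, with $c$ strictly convex and continuously differentiable. Suppose Assumption 1 holds. The profit function $\pi$ may have any pattern of increasing and decreasing returns.

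The maximizer $a(p)$ of $ap-c(a)$ is unique, and the slope of $H$ in $p$ has the sign of $a(p)-\kappa y$. If $0<\kappa y<\bar a$, this slope vanishes only at $p=c'(\kappa y)$. Every state in this range is therefore regular. For almost every $h$, the marginal value of capital exists and is continuous throughout the range, except at countably many states.

## 4 Persistence of Kinks

We now start from a problem in which $b=b(y,a)$ and $f=f(y,a)$ do not depend on $x$. With $h=0$ the shocks are irrelevant, and the value function is that of a deterministic problem. Call it $v^0(y)$.

Suppose $v^0$ has a kink at $y=0$, with one-sided derivatives $p^-<p^+$. Let
$$F(p)=\max_{a\in\mathcal K}\{b(0,a)p+f(0,a)\}-rv^0(0).$$
Taking one-sided limits in the HJB equation gives $F(p^\pm)=0$. We call $0$ a *nondegenerate Skiba threshold* if $F(\bar p)<0$, where $\bar p=(p^-+p^+)/2$. Equivalently, $F$ is not constant on $[p^-,p^+]$.

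In this problem the whole hyperplane $\{y=0\}$ consists of kinks. We perturb it by replacing $b$ with $b+g$ and $f$ with $f+h$, where $g,h\in\mathcal H$.

**THEOREM 2** *Let Assumptions 1–2 hold, with $\mu,\sigma,b,f$ bounded and $\sigma\sigma^\top$ uniformly positive definite. Suppose $b$ and $f$ do not depend on $x$, and $0$ is a nondegenerate Skiba threshold. Then for every $\eta>0$ there is a neighborhood of zero in $\mathcal H\times\mathcal H$ such that, for every $(g,h)$ in it, the perturbed value function $v$ has a kink in $\{|y|\le\eta\}$.*

*Proof.* We first compare $v$ with $v^0$. Using the same control in both problems, Grönwall's lemma and $r>L$ give
$$|v(z)-v^0(y)|\le C\sup_AE\int_0^\infty e^{-rt}(|g|+|h|)(Z_t)\,dt .$$
Thus $v\to v^0$ uniformly as $(g,h)\to0$. Since $D_x^2v$ is uniformly bounded, $D_xv\to0$ uniformly as well. For fixed $(g,h)$, the same bound shows that $v(x,\cdot)\to v^0$ uniformly as $|x|\to\infty$, because $\mu$ and $\sigma$ are bounded.

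Let $H$ now denote the perturbed Hamiltonian. Suppose $|y|$, $|e+rv^0(0)|$, $|q|$ and $\|g\|_\infty$ are at most $\varepsilon$. For small $\varepsilon$ we have, uniformly in $x$,
$$H(z,e,q,\bar p)\le-c<0,\qquad H(z,e,q,p^+-\varepsilon)\ge-C\varepsilon,$$
with $c,C$ independent of $\varepsilon$. Fix $\varepsilon<(p^+-p^-)/2$ small enough. By convexity there is $\beta_0>0$ such that all subgradients of $H(z,e,q,\cdot)$ on $[p^+-\varepsilon,\infty)$ are at least $\beta_0$. A symmetric statement holds on $(-\infty,p^-+\varepsilon]$.

We may assume $\eta$ is small. By semiconvexity, the one-sided derivatives of $v^0$ are then at least $p^+-\varepsilon/8$ on $(0,3\eta]$. For $(g,h)$ small, uniform convergence and semiconvexity give
$$\partial_y^-v\ge p^+-\varepsilon/4\quad\text{on }\mathbb R^d\times[\eta/2,2\eta]. \tag{6}$$
Symmetrically, $\partial_y^+v\le p^-+\varepsilon/4$ on $\mathbb R^d\times[-2\eta,-\eta/2]$. The set
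$$\mathcal E=\{(x,y):|y|\le\eta,\ \partial_y^-v(x,y)\le p^+-\varepsilon\}$$
is therefore nonempty, and it is closed. Let $y^*\le\eta/2$ be the supremum of $y$ over $\mathcal E$.

For $0<t<\eta$, let $U(x,y)=[v(x,y+t)-v(x,y)]/t$. Subtract the equations (3) at the two points. Almost everywhere on the slab $\{y^*<y<\eta\}$ we obtain
$$|\Sigma:D_x^2U+\nu\cdot D_xU+\beta\,\partial_yU|\le C,$$
where $\nu$ and $\beta$ are bounded and $C$ does not depend on $t$ or $\eta$. Both marginal values exceed $p^+-\varepsilon$, so $\beta\ge\beta_0$.

This inequality is uniformly parabolic, with $-y$ as time. The maximum principle for bounded strong solutions (Lieberman, 1996, Chapter VII) and (6) give
$$U\ge p^+-\varepsilon/4-C(\eta-y)/\beta_0\ge p^+-\varepsilon/2,$$
provided $\eta$ was chosen small enough. By continuity this also holds at $y=y^*$. Letting $t\to0$ yields
$$\partial_y^+v\ge p^+-\varepsilon/2\quad\text{on }\mathbb R^d\times[y^*,\eta]. \tag{7}$$

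If $\mathcal E$ contains a point $(x,y^*)$, then (7) shows that this point is a kink. Otherwise there are points $(x_n,y_n)\in\mathcal E$ with $|x_n|\to\infty$ and $y_n\to y^*$. Since $v(x_n,\cdot)\to v^0$, the left derivative of $v^0$ at $y^*$ is at most $p^+-\varepsilon$. This forces $y^*\le0$, and (7) gives $\partial_y^+v(x,0)\ge p^+-\varepsilon/2$ for every $x$.

The symmetric argument from below either produces a kink or gives $\partial_y^-v(x,0)\le p^-+\varepsilon/2$ for every $x$. If both arguments end in their second alternative, every point $(x,0)$ is a kink. ∎

### 4.1 Example: Hypoellipticity Does Not Give Smoothness

Let $d=1$, $r=1$ and $\mathcal K=[-1,1]$, and consider
$$dX_t=dB_t,\qquad dY_t=\big(A_t+g(Z_t)\big)\,dt,\qquad f=-\cos y .$$
For $g=h=0$, the value function $v^0$ is even and solves $v^0=|(v^0)'|-\cos y$. Moving away from zero at full speed shows that $v^0(0)>-1$. Hence $p^+=-p^-=v^0(0)+1>0$ and $F(p)=|p|-p^+$. So $0$ is a nondegenerate Skiba threshold.

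Every state is regular when $\|g\|_\infty<1$. The case $g=h=0$ thus shows that "almost every" cannot be replaced by "every" in Theorem 1.

Now take $g=\varepsilon e^{-|z|^2}$ with $\varepsilon>0$ small. For each action $a$, the first two iterated brackets of $\partial_x$ with the drift $(a+g)\partial_y$ are $g_x\partial_y$ and $g_{xx}\partial_y$. They never vanish together, so Hörmander's condition holds at every state. Theorems 1 and 2 give the following.

**COROLLARY 1** *In this example there is a neighborhood of zero in $\mathcal H$ on which $v_h$ is never everywhere differentiable. For almost every $h$ in this neighborhood, the set of kinks is nonempty and at most countable, and $\partial_{xx}v_h$ has no limit at any kink.*

## 5 Complementarity and the Existence of an Optimal Control

The kinks found in Theorem 2 lie at extreme levels of the threshold. This suggests that they disappear when a shock always pushes investment in the same direction. We now confirm this, allowing any number $m$ of noiseless stocks.

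**ASSUMPTION 3** *The model has the following form.*

*i) The shocks are exogenous, and $\mu_i$ and the $i$th row of $\sigma$ depend only on $x_i$.*

*ii) $dY^i_t=(A^i_t+b_i(Y^i_t))\,dt$ for $1\le i\le m$, and $\mathcal K$ is a product of compact intervals.*

*iii) The total flow payoff is $\pi(x,y)-\sum_ic_i(a_i)$, with each $c_i$ convex.*

*iv) $\pi_{y_iy_j}\ge0$ for $i\ne j$, and $\pi_{x_1y_i}>0$ for every $i$.*

The function $\pi$ need not be concave.

**THEOREM 3** *Under Assumptions 1–3, the value function $v$ is continuously differentiable on $\mathbb R^{d+m}$. From every state there is an optimal control adapted to $B$, and it is unique up to null sets. If $d=1$, then $v_{xx}$ is continuous and the HJB equation holds everywhere.*

*Proof.* Fix $z$. Replacing a relaxed control by its mean leaves the path unchanged and does not raise the cost. So every optimal path is generated by an ordinary control $A$, possibly adapted to a filtration larger than that of $B$.

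Let $J(z',A)$ be the payoff from using the same process $A$ from the initial state $z'$. This function is differentiable in $z'$ (Appendix A), lies below $v$, and equals $v$ at $z$. Since $v$ is differentiable in $x$,
$$\partial_{x_1}v(z)=E\int_0^\infty e^{-rt}\pi_{x_1}(X_t,Y_t)\,\xi_t\,dt \tag{8}$$
for *every* optimal path. Here $\xi_t=\partial X^1_t/\partial x_1$ is a stochastic exponential, and hence positive.

Take two optimal paths from $z$. Following Yamada and Watanabe (1971), place them on one space with the same Brownian motion, conditionally independent given $B$. They share the process $X$. Call their stocks $Y$ and $Y'$.

The coordinatewise maximum $Y\vee Y'$ and minimum $Y\wedge Y'$ are feasible. They are obtained by exchanging $A^i$ and $A'^i$ whenever $Y^i<Y'^i$, since the two controls agree at almost every time at which $Y^i=Y'^i$. The exchange leaves the total cost unchanged and, by supermodularity, does not lower the total profit. So both new paths are optimal.

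Apply (8) to each of them. Since $\pi_{x_1}$ is strictly increasing in every $y_i$, we must have $Y\vee Y'=Y\wedge Y'$. Therefore $Y=Y'$.

In particular, two conditionally independent copies of the same optimal path coincide. As in the Yamada–Watanabe theorem, $Y$ is then adapted to $B$. The control is determined by $A^i=\dot Y^i-b_i(Y^i)$. This proves existence and uniqueness.

Let $z_n\to z$ be points of differentiability of $v$. The envelope argument used for (8) gives
$$\partial_{y_i}v(z_n)=E\int_0^\infty e^{-rt}\pi_{y_i}(Z^n_t)\exp\Big(\int_0^tb_i'(Y^{n,i}_u)\,du\Big)dt,$$
where $Z^n$ is the optimal path from $z_n$. The integral is a bounded continuous functional of the path, because $b_i'\le L<r$. By (F2) and uniqueness, $Dv(z_n)$ converges to a limit that does not depend on the sequence. A semiconvex function with this property at every point is $C^1$. The claim for $d=1$ follows as in Theorem 1 ii). ∎

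### 5.1 Example: Two Small Perturbations

Return to Section 4.1, with $g=0$. Adding any sufficiently small $h\in\mathcal H$ to the payoff leaves a kink, by Theorem 2. Adding instead $\varepsilon\arctan(x)\arctan(y)$ removes every kink, by Theorem 3, however small $\varepsilon>0$ is. The requirement in Theorem 2 that the perturbation vanish at infinity therefore cannot be dropped.

## 6 Conclusion

With one noiseless state, and under Assumptions 1–2 and Condition 1, noise generically reduces a Skiba threshold to at most countably many kinks. Those kinks can be stable under perturbation, and the super contact condition fails at them. Hypoellipticity does not exclude them, whereas strict complementarity does in the models of Section 5. This supports the suggestion of Strulovici and Szydlowski that comparative statics can serve as a tool in control theory.

Several questions remain open. We have not shown that the kinks are generically locally finite. Theorem 1 does not cover inaction bands, or controls that change the correlation of the shocks. With $m$ noiseless states, counting restrictions suggests a generic kink set of dimension at most $m-1$. Our proof does not extend to that case, because it uses the single stock as a time variable.

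## A Proof of Lemma 1

i) Fix a control. Let $\xi_t$ and $\xi'_t$ be the first and second derivatives of $Z_t$ with respect to the initial state, in a unit direction (Krylov, 1980, Chapter 2). Itô's formula and Grönwall's lemma give, for every $\varepsilon>0$,
$$E|\xi_t|^4\le e^{4Lt},\qquad E|\xi'_t|^2\le C_\varepsilon e^{(4\max\{L,0\}+\varepsilon)t}.$$
Since $r>\max\{0,2L\}$, the expected payoff has first and second derivatives in $z$ that are bounded uniformly over controls. Its supremum is therefore Lipschitz and semiconvex.

ii) Write $v=v_h$. Fix an action $a$, a state $z$ in a bounded set, and $t\le1$. Under the constant control $a$, (F3) gives $Ev(Z_t)\le v(z)+Ct$. We also have $E|Z_t-(x+\sigma(z,a)B_t,y)|\le Ct$. As $v$ is Lipschitz,
$$Ev\big(x+\sigma(z,a)B_t,\,y\big)\le v(z)+Ct .$$
Let $q$ be a subgradient of $v(\cdot,y)$ at $x$. For suitable $C$, the function
$$\Phi(\xi)=v(x+\xi,y)-v(z)-q\cdot\xi+C|\xi|^2$$
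is convex and nonnegative, and $E\Phi(\sigma(z,a)B_t)\le Ct$.

The density of $\sigma(z,a)B_t$ is at least $ct^{-d/2}$ on the ball of radius $2\sqrt t$. For $|\xi|\le\sqrt t$, convexity bounds $\Phi(\xi)$ by the average of $\Phi$ over the ball of radius $\sqrt t$ around $\xi$. That average is at most $Ct$. Hence
$$|v(x+\xi,y)-v(z)-q\cdot\xi|\le C|\xi|^2\quad\text{for }|\xi|\le1 .$$
This proves differentiability in $x$ and the bound on $D_x^2v$. The constants do not depend on $z$ under the additional hypotheses in ii).

By Alexandrov's theorem, $v$ is twice differentiable almost everywhere, and (F1) gives (3) at those points. The dimension of $Y$ played no role. ∎

## B Proof of Proposition 2

The datum $k_0$ is fixed throughout, and we use the notation of Proposition 1. Let $\alpha^\pm>0$ be the common value of $1/s(z_0,a)$ over the actions that attain $H_0(p^\pm)$. For those actions $b/s=\beta^\pm$.

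### B.1 Optimal Paths Move Away from the Kink

Let $k_n\to k_0$ and $R_n\to0$. Given an $h_n$-optimal path $Z$, define its rescaling $\zeta^n=(X^n,Y^n)$ by
$$Z_{R_n^2t}=z_n+R_n\circ\zeta_t^n.$$
On bounded sets, $Y^n$ has bounded speed, and $X^n$ has bounded volatility and drift $O(R_n)$.

**LEMMA 2** *There is $c>0$, depending only on $k_0$, with the following property. Let $K,T,\eta>0$. Suppose $\zeta^n$ starts in $Q_K$, and let $\tau_n$ be its exit time from $Q_K$. Then, with probability tending to one,*
$$|Y^n_t|\ge|Y_0^n|+ct-\eta\quad\text{for all }t\le T\wedge\tau_n .$$

*Proof.* It suffices to consider a subsequence along which $V_n$ converges as in Proposition 1. Put $W_n=V_n-P(x)-\bar py$ and $j=(p^+-p^-)/2$. There are positive numbers $\varepsilon_n\to0$ such that $\big|W_n-j|y|\big|\le\varepsilon_n$ on $Q_K$.

Let $e=h_0(z_0)-rv_{h_0}(z_0)$ and $q=D_xv_{h_0}(z_0)$. By (F3), the drift of $V_n(\zeta^n)$ before $\tau_n$ is $-(e+f+\mu\cdot q)+o(1)$. Here the coefficients are evaluated at $z_0$ and averaged over the relaxed control. Applying Itô's formula to $P(X^n)+\bar pY^n$, we find that the drift of $W_n(\zeta^n)$ is the average of
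$$sH_0(p^+)-(e+f+\mu\cdot q+b\bar p)+o(1)\ \ge\ s\big[H_0(p^+)-H_0(\bar p)\big]+o(1).$$
For large $n$ this exceeds $jc$, for a constant $c>0$ depending only on $k_0$. Thus $W_n(\zeta^n_t)-jct$, stopped at $\tau_n$, is a submartingale.

Over any time interval of length $\varepsilon_n$, this process changes by $O(\varepsilon_n)$, because $Y^n$ has bounded speed. Sample it at the multiples of $\varepsilon_n$. The martingale in its Doob decomposition then has variance $O(\varepsilon_n)$ up to time $T$. By Doob's inequality, this martingale tends to zero uniformly in probability. The remaining part of the decomposition is nondecreasing, which proves the claim. ∎

### B.2 Differences of Value Functions

Let $k_n=(h_n,z_n,\dots)$ and $k_n'=(h_n',z_n',\dots)$ both converge to $k_0$. Center each value function at its own kink, and set
$$u_n(\zeta)=v_{h_n'}(z_n'+\zeta)-v_{h_n}(z_n+\zeta).$$
This function is bounded, by Lemma 1.

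**LEMMA 3** *Let $R_n\to0$ and $m_n>0$, and let $\ell_n$ be affine functions of $x$. Define*
$$\tilde u_n(\zeta)=\frac{(u_n-\ell_n)(R_n\circ\zeta)}{m_n},\qquad g_n(\zeta)=\frac{R_n^2}{m_n}(h_n'-h_n)(z_n+R_n\circ\zeta).$$
*Suppose that the $\tilde u_n$ are uniformly bounded on each compact set, that $g_n\to g$ uniformly, and that*
$$\frac{R_n^2}{m_n}\big(|z_n-z_n'|+\|u_n\|_\infty+|D\ell_n|\big)\to0 . \tag{9}$$
*Then a subsequence of $(\tilde u_n)$ converges locally uniformly on $\{y\ne0\}$ to a solution of*
$$\Sigma_0:D_x^2\tilde u+\beta^\pm\partial_y\tilde u+\alpha^\pm g=0\quad\text{on }\{\pm y>0\}. \tag{10}$$
*If $g=0$ and $\tilde u=0$, this convergence is locally uniform on all of $\mathbb R^{d+1}$.*

*Proof.* Write (3) for $v_{h_n}$ at $z_n+\zeta$, and for $v_{h'_n}$ at $z_n'+\zeta$. In the second equation, evaluate $\Sigma$, $h_n'$ and the first argument of $H$ at $z_n+\zeta$ instead. By Lemma 1, this produces an error $O(|z_n-z_n'|)$ for $\zeta$ near zero.

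The difference of the two Hamiltonians lies between the differences obtained by using either maximizer in both. It therefore equals
$$\alpha_n(h_n'-h_n-ru_n)+\nu_n\cdot D_xu_n+\beta_n\partial_yu_n,$$
where $(\alpha_n,\nu_n,\beta_n)$ is a measurable convex combination of the values of $(1,\mu,b)/s$ at the two maximizers. After rescaling and using (9), we obtain almost everywhere on compact sets
$$\Sigma_n:D_x^2\tilde u_n+R_n\nu_n\cdot D_x\tilde u_n+\beta_n\partial_y\tilde u_n+\alpha_ng_n=o(1),$$
with $\Sigma_n\to\Sigma_0$ uniformly.

On compact subsets of $\{\pm y>0\}$, both marginal values converge uniformly to $p^\pm$, by Proposition 1. Berge's Maximum Theorem and Condition 1 then give $(\alpha_n,\beta_n)\to(\alpha^\pm,\beta^\pm)$ uniformly on those sets.

The equation is thus uniformly parabolic there, with leading coefficients uniformly close to constants. The interior $L^p$ estimates (Lieberman, 1996, Chapter VII) bound $D_x^2\tilde u_n$ and $\partial_y\tilde u_n$ locally in $L^p$, for any fixed finite $p$ and all large $n$. This gives compactness, and the limit satisfies (10).

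It remains to control $\tilde u_n$ near $\{y=0\}$ when $g=0$ and $\tilde u=0$. For every action, $v_{h_n}$ satisfies almost everywhere
$$s\Sigma:D_x^2v+\mu\cdot D_xv+b\,\partial_yv+f+h_n-rv\le0 .$$
Near $z_0$, a mollification of $v_{h_n}(\cdot+z_n-z_n')$ at scale $\varepsilon$ satisfies the same inequality with right-hand side $C(|z_n-z_n'|+\varepsilon)$.

Apply Itô's formula to this mollification along an $h_n'$-optimal path, let $\varepsilon\to0$, and subtract the result from the martingale in (F3). While the path is near $z_0$, the process $u_n(Z_t-z_n')$ becomes a submartingale after adding
$$Ct\big(\|h_n'-h_n\|_\infty+\|u_n\|_\infty+|z_n-z_n'|\big).$$
The drift of $\ell_n$ along the path is $O(|D\ell_n|)$.

Rescale the path around $z_n'$, start it at any point $\zeta_n\in Q_K$, and let $\tau_n$ be its exit time from $Q_{K+1}$. By (9) and $g_n\to0$, for each fixed small $t>0$,
$$\tilde u_n(\zeta_n)\le E\,\tilde u_n(\zeta^n_{t\wedge\tau_n})+o(1).$$
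The event $\{\tau_n\le t\}$ has probability at most $Ct$. Off this event, Lemma 2 gives $|Y^n_t|\ge ct/2$, except with vanishing probability. On $Q_{K+1}\cap\{|y|\ge ct/2\}$ we know that $\tilde u_n\to0$ uniformly. Hence $\limsup_n\tilde u_n(\zeta_n)\le C_Kt$, and we let $t\to0$.

The lower bound follows in the same way from $h_n$-optimal paths. ∎

Because $\beta^-<0<\beta^+$, each equation in (10) is a heat equation in which time runs from $|y|=\infty$ toward $y=0$. We use the classical Liouville property for such equations. A solution of the homogeneous equation on a half-space that is $O(1+\|\zeta\|^{3/2})$ is an affine function of $x$, and a bounded solution is constant. Indeed, the interior estimates on cylinders of radius $R$ bound $D_x^2\tilde u$ and $\partial_y\tilde u$ at a given point by $CR^{-1/2}$ for all large $R$.

### B.3 End of the Proof

Suppose Proposition 2 is false. For each $n$, take $\rho=1/n$. Then there are two data within distance $\rho^3$ of $k_0$, and a vector $\theta$, such that
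$$\delta:=|z-z'|+\|h'-h-\theta\cdot\varphi^\rho\|_\infty<\rho^3|\theta| .$$
We omit the index $n$ and pass to subsequences freely. Let $u$ be as in Section B.2, and put
$$w=v_{h'}-v_h,\qquad M=\|w\|_\infty+\rho^2|\theta|>0 .$$
Then $\delta\le\rho M$ and $|u(\zeta)-w(z'+\zeta)|\le C\delta$. In particular, $\|u\|_\infty\le2M$ for large $n$.

**Step 1: The difference is small away from the perturbation.** Let $\bar w=(|w|-\delta/r)^+$, and define the nonincreasing function
$$\omega(R)=\sup\{\bar w(z_0+\zeta):\|\zeta\|\ge R\}.$$
We claim that, for all large $K$ and a constant $C$ independent of $K$,
$$\limsup_n\ \omega(K\rho)/M\le C/K^2. \tag{11}$$

Outside $z_0+Q_\rho$ we have $|h'-h|\le\delta$. By (F3), $e^{-rt}(w(Z_t)-\delta/r)$ is a bounded submartingale along an $h'$-optimal path, until the path enters $z_0+Q_\rho$. The same holds for $-w$ along an $h$-optimal path. Thus from each state there is a path, optimal for $h$ or for $h'$, such that
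$$\bar w(Z_0)\le E\big[e^{-r\tau}\bar w(Z_\tau)\big] \tag{12}$$
for every stopping time $\tau$ not exceeding that entrance time. In particular, for $R\ge\rho$, the supremum defining $\omega(R)$ can be taken over $\|\zeta\|=R$.

Consider such paths starting at $\|Z_0-z_0\|=R$, along any sequence with $n\to\infty$, $R\to0$ and $R\ge\rho$. Rescale them by $R$ around $z_0$. The kinks $z$ and $z'$ are within $\rho^3$ of $z_0$, so this change of center is $o(1)$ after rescaling. Lemma 2 therefore applies. Take $\eta=K^{-2}$ and $T=(K^2+2)/c$.

On the event described in Lemma 2, the rescaled path leaves $Q_K$ by time $T$. If it first reaches $Q_{1/K}$, at some time $t$, then $|Y_0^n|+ct\le2K^{-2}$. For $K\ge2$ this forces $|X^n_0|=1$. So $X^n$ must move by at least $1/2$ within time $2/(cK^2)$, which has probability $O(K^{-2})$.

Since the sequence was arbitrary, there are $\varepsilon=C/K^2$ and $\bar R_K>0$ with the following property. For all large $n$ and all $R\in[K\rho,\bar R_K]$, a path starting at radius $R$ reaches radius $R/K$ before radius $KR$ with probability at most $\varepsilon$. Take $K$ so large that $\varepsilon\le1/4$.

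Let $\omega_j=\omega(K^j\rho)$, and let $J$ be the largest index with $K^J\rho\le\bar R_K$. Then $J\to\infty$ with $n$. By (12),
$$\omega_j\le\varepsilon\omega_{j-1}+(1-\varepsilon)\omega_{j+1}\qquad(1\le j\le J).$$
Hence $\omega_j-\omega_{j+1}\le2\varepsilon(\omega_{j-1}-\omega_j)$, and by induction $\omega_j-\omega_{j+1}\le(2\varepsilon)^jM$.

The spheres of radii $K^J\rho$ and $K^{J+1}\rho$ lie in a fixed bounded set, and the distance between them is bounded below independently of $n$. Discounting in (12) therefore gives $\omega_{J+1}\le\lambda_K\omega_J$, for some $\lambda_K<1$ independent of $n$. Consequently $\omega_J\le(2\varepsilon)^JM/(1-\lambda_K)$, and
$$\omega_1\le4\varepsilon M+\frac{(2\varepsilon)^JM}{1-\lambda_K}.$$
This proves (11).

**Step 2: One affine function approximates the difference on both sides of the kink.** Let $\ell(x)=u(0)+D_xu(0)\cdot x$, and put
$$N=\sup_{0<\|\zeta\|\le\rho}\frac{|u(\zeta)-\ell(x)|}{(\|\zeta\|/\rho)^{3/2}} .$$
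This number is finite, since Lemma 1 gives $|u-\ell|\le C\|\zeta\|^2$. Evaluating at points $(x,0)$ with $|x|=\kappa\rho$ gives
$$\rho|D\ell|\le4M/\kappa+\kappa^{1/2}N\qquad(0<\kappa\le1). \tag{13}$$

We claim that $N=O(M)$. Suppose instead that $N/M\to\infty$ along a subsequence. By (13), $\rho|D\ell|=o(N)$, and hence $\sup_{Q_\rho}|u-\ell|=o(N)$.

Choose a point at which the ratio defining $N$ is at least $N/2$, and let $R$ be its radius $\|\zeta\|$. The last estimate forces $R/\rho\to0$. Apply Lemma 3 with this $R$, this $\ell$, and $m=N(R/\rho)^{3/2}$. We have
$$|\tilde u_n(\zeta)|\le\|\zeta\|^{3/2}\quad\text{on }Q_{\rho/R},\qquad \sup_{Q_1}|\tilde u_n|\ge\tfrac12 .$$
Moreover, $R^2/m=(R/\rho)^{1/2}\rho^2/N$ and $\|h'-h\|_\infty\le CM/\rho^2$. So (9) holds and $g=0$.

By the Liouville property, the limit $\tilde u$ is an affine function of $x$ on each half-space. The bound $|\tilde u|\le\|\zeta\|^{3/2}$ near the origin forces both affine functions to vanish. Lemma 3 now gives $\tilde u_n\to0$ uniformly on $Q_1$, a contradiction. The claim follows.

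**Step 3: Matching at the kink.** Apply Lemma 3 with $R=\rho$, $m=M$, and the zero affine function. We may assume that $\rho^2\theta/M$ converges to some $\bar\theta$. Then $g=\bar\theta\cdot\varphi$, and (9) holds. The limit $\tilde u$ is bounded, and by (11) it tends to zero at infinity.

Let $\Gamma(\cdot,t)$ be the centered Gaussian density with covariance $2t\Sigma_0/\beta^+$, and define
$$G(x,y)=\frac{\alpha^+}{\beta^+}\int_y^\infty\!\!\int_{\mathbb R^d}\Gamma(x'-x,\,y'-y)\;\bar\theta\cdot\varphi(x',y')\,dx'\,dy' .$$
This function is smooth and bounded, solves (10) on $\{y>0\}$, and vanishes for $y\ge1$. The Liouville property therefore gives
$$\tilde u=G\ \text{ on }\{y>0\},\qquad \tilde u=0\ \text{ on }\{y<0\}.$$

By Step 2 and (13), the affine functions $\ell(\rho x)/M$ converge along a subsequence to some $\tilde\ell$, and
$$|\tilde u-\tilde\ell|\le C\|\zeta\|^{3/2}\quad\text{on }Q_1\setminus\{y=0\}.$$
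Letting $y\uparrow0$ shows that $\tilde\ell=0$. Letting $y\downarrow0$ then shows that $G(0)=0$ and $D_xG(0)=0$.

Write $\bar\theta=(\bar\theta_0,\bar\theta')\in\mathbb R\times\mathbb R^d$. Because $\Gamma$ and $\varphi_0$ are even in $x$,
$$G(0)=\frac{\alpha^+}{\beta^+}\Big(\int\Gamma\varphi_0\Big)\bar\theta_0,\qquad D_xG(0)=\alpha^+\Sigma_0^{-1}\Big(\int\frac{xx^\top}{2y}\,\Gamma\varphi_0\Big)\bar\theta' .$$
The first integral is positive and the second is a positive definite matrix. Hence $\bar\theta=0$, so that $g=0$ and $\tilde u=0$.

By the last statement of Lemma 3, $\sup_{Q_{K\rho}}|u|=o(M)$ for every fixed $K$. Together with (11) and $\delta=o(M)$, this gives $\|w\|_\infty=o(M)$. Since $\bar\theta=0$, we also have $\rho^2|\theta|=o(M)$. These two statements contradict the definition of $M$. ∎
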